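# Few versus Many Support Vectors: Boolean Kernel Representations of DNF

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypothesis of kernel Perceptron or of a Support Vector Machine is a weighted sum of kernel evaluations at stored examples, called support vectors. This paper asks how many support vectors are needed merely to express a Disjunctive Normal Form (DNF) formula with the kernel for all conjunctions or for all monotone conjunctions. The support vectors and their real coefficients may be chosen with full knowledge of the formula.

We first show that a monotone DNF with $s$ terms over $n$ variables needs only $n\cdot\mathrm{poly}(s)$ support vectors. The same construction lets Winnow, run over all monotone conjunctions, predict with small kernel expansions and keep a polynomial mistake bound.

We then show that negations change the answer completely. There is a DNF in which each variable occurs twice and which needs $2^{\Omega(n^{1/3}/\log^3 n)}$ support vectors. The exponent is optimal up to logarithmic factors, and the bound also holds for Gaussian kernels of every bandwidth. Hence no update rule and no choice of examples allows these kernel machines to learn DNF exactly from polynomially many examples.

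## 1. Introduction

A linear threshold function over conjunctions can express any DNF formula, using one weight per term. There are exponentially many conjunctions, but the number satisfied by both of two given examples is easy to compute, so algorithms based on inner products can work in this space efficiently. Khardon, Roth, and Servedio (2005) studied the resulting Boolean kernels. They gave a sequence of examples on which kernel Perceptron makes $2^{\Omega(n)}$ mistakes. They also proved that simulating Winnow (Littlestone, 1988), which makes few mistakes, is #P-hard. Khardon and Servedio (2005) obtained negative results for maximum margin algorithms with Boolean kernels.

Each of these results concerns a particular algorithm. The use of a kernel also imposes a restriction common to Perceptron, Support Vector Machines and their relatives: the weight vector is a linear combination of the feature vectors of stored examples. An example typically activates exponentially many conjunctions, so a sparse weight vector need not be a short combination of examples. Can the target be written down at all with polynomially many examples?

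The earlier lower bounds do not settle this. For instance, the target that defeats kernel Perceptron is $x_1x_2\cdots x_n$, and $n+1$ well chosen examples express it. We answer the question for both monotone and general DNF.

### 1.1 Background: Kernel Expansions

We identify $x\in\{0,1\}^n$ with a subset of $[n]$, write $\oplus$ for symmetric difference, and use labels $\pm1$. For real $b>1$ let
$$K_b(x,v)=b^{|x\cap v|},\qquad G_b(x,v)=b^{-|x\oplus v|/2}.$$
The number of monotone conjunctions true in both $x$ and $v$ is $K_2(x,v)$. The number of all conjunctions true in both is $2^nG_4(x,v)$. As $b$ varies, $G_b$ ranges over the Gaussian kernels of all bandwidths.

An *expansion* in a kernel $K$ is a function
$$h(x)=\alpha_0+\sum_{v\in V}\alpha_vK(x,v),\qquad V\subseteq\{0,1\}^n,$$
with arbitrary real coefficients. The members of $V$ are its *support vectors* and $\alpha_0$ is its *bias*. It *represents* $f$ if $h(x)\ge0$ holds exactly when $f(x)=1$.

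The two families of kernels are related by
$$G_b(x,v)=b^{-|x|/2}\,b^{-|v|/2}\,K_b(x,v).\tag{1}$$
Thus expansions in $K_b$ and $G_b$ with zero bias and the same support vectors represent the same functions. For $K_b$, a bias can be replaced by the support vector $0^n$.

We will use the following bound of Klivans and Servedio (2004).

**Theorem 1** *Every DNF with $s\ge2$ terms over $n$ variables is the sign of a polynomial of degree $O(n^{1/3}\log s)$.*

### 1.2 Our Results

A DNF is *unate* if no variable occurs in it with both signs. Monotone DNF is a special case.

**Result 1:** (see Theorem 4) With either Boolean kernel, every unate DNF with $s$ terms has a representation with $n\cdot\mathrm{poly}(s)$ support vectors.

Angluin (1990) showed that an on-line algorithm with polynomial size DNF hypotheses cannot learn monotone DNF with polynomially many mistakes, whatever its running time. Khardon et al. note that her theorem does not cover kernel hypotheses. For monotone targets the analogous statement is in fact false.

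**Result 2:** (see Theorem 6) A variant of Winnow learns monotone $s$-term DNF with $O(sn)$ mistakes, using only expansions in the monotone kernel with $\mathrm{poly}(n,s)$ support vectors. We make no efficiency claim for finding these expansions.

Our main result is that general DNF formulas have no small representations.

**Result 3:** (see Theorems 5 and 11) There is a DNF with $2n^{1/3}$ terms, in which each variable occurs twice, that needs $2^{\Omega(n^{1/3}/\log^3n)}$ support vectors in $K_b$ and in $G_b$. This holds uniformly over all $b>1$, so $b$ may depend on $n$. Conversely, $2^{O(n^{1/3}\log^2n)}$ support vectors suffice for every polynomial size DNF.

To our knowledge no superpolynomial lower bound of this kind was known for polynomial size DNF. The closest earlier results are of three types.

First, parity is known to need exponentially many support vectors. Bengio, Delalleau, and Le Roux (2005) proved this for Gaussian kernels. Basu, Bhatnagar, Gopalan, and Lipton (2008) proved it for multilinear polynomials over $\{1,2\}^n$, which are exactly the expansions in $K_2$. However, an $s$-term DNF can be restricted to a parity of at most $1+\log_2s$ variables.

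Second, Hansen and Podolskii (2015) used sign-rank to prove lower bounds for polynomials over $\{1,2\}^n$. With the theorem of Razborov and Sherstov (2010), this reaches circuits of depth three. It cannot reach an $s$-term DNF, which has sign-rank at most $s+1$ under every partition of the variables. Razborov and Sherstov also bound the dimension of a single feature space serving all DNF formulas. That is a different question, since our support vectors depend on the target.

Third, DiCicco, Podolskii, and Reichman (2024) showed that nearest neighbor rules can need exponentially many Boolean anchors for formulas of constant width. Such formulas are signs of constant degree polynomials, and so have small kernel expansions. The terms of an expansion can cancel one another, and our proof has to control this.

## 2. DNF with Few Support Vectors

For a monotone conjunction $T$, the function $2^{-|T|}K_2(x,T)$ equals 1 when $T$ is satisfied, but it can be as large as $1/2$ otherwise. This is too crude to sum over many terms. We sharpen it by using random subsets of $T$, of several densities, as support vectors. The required extrapolation is closely related to the one in lossy population recovery (Moitra & Saks, 2013), and we give a direct proof.

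**Lemma 2** *For each $b>1$ there is a constant $C$ with the following property. For $0<\epsilon\le1/2$ there are $y_1,\dots,y_k\in[1/b,1]$ and reals $c_1,\dots,c_k$ with $\sum_i|c_i|\le\epsilon^{-C}$ such that*
$$\Big|\sum_ic_iy_i^{\,j}-\mathbf 1[j=0]\Big|\le\epsilon\qquad\text{for all integers }j\ge0.$$

**Proof:** Let $\rho=(1+1/b)/2$, $\delta=\rho-1/b$, $k=\lceil\ln\epsilon/\ln\rho\rceil$ and $y_i=1/b+i\delta/k$. The function
$$B(\zeta)=\prod_{i=1}^k\frac{y_i-\zeta}{1-y_i\zeta}$$
has modulus 1 on the unit circle. Inside the circle, $\zeta^{j-1}B(0)/B(\zeta)$ has residue $\mathbf 1[j=0]$ at 0 and residue $-c_iy_i^j$ at $y_i$, where
$$c_i=\prod_l(1-y_ly_i)\prod_{l\ne i}\frac{y_l}{y_l-y_i}.$$
Integrating over the circle bounds the absolute value of the sum of the residues by $B(0)\le\rho^k\le\epsilon$. Finally,
$$\sum_i|c_i|\le\sum_i\frac{(k/\delta)^{k-1}}{(i-1)!\,(k-i)!}=\frac{(2k/\delta)^{k-1}}{(k-1)!}\le(2e/\delta)^k,$$
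and $k=O(\log(1/\epsilon))$. □

We combine this with random sampling, in the manner of Bruck and Smolensky (1992).

**Lemma 3** *Fix $b>1$. Let $g=\sum_Tw_TT$ be a linear combination of monotone conjunctions with $\sum_T|w_T|\le W$, where $W\ge2$. There is an expansion $h$ in $K_b$, with zero bias and $nW^{O(1)}$ support vectors, such that $|h(x)-g(x)|\le1/4$ for all $x$.*

**Proof:** Assume $g\neq0$, and apply Lemma 2 with $\epsilon=1/(8W)$. Choose $p_i\in[0,1]$ with $1-p_i+p_i/b=y_i$. If $v$ contains each variable of $T$ independently with probability $p_i$, then
$$E\big[b^{-|v|}K_b(x,v)\big]=E\big[b^{-|v\setminus x|}\big]=y_i^{|T\setminus x|}.$$
Let $N=\sum_{T,i}|w_Tc_i|\le W(8W)^C$. Draw $(T,i)$ with probability $|w_Tc_i|/N$, and then draw $v$ as above. For each $x$, the random variable
$$N\,\mathrm{sign}(w_Tc_i)\,b^{-|v|}K_b(x,v)$$
lies in $[-N,N]$, and its mean is within $W\epsilon=1/8$ of $g(x)$. Let $h$ be the average of $O(nN^2)$ independent copies. By Hoeffding's inequality and a union bound, with positive probability $h(x)$ is within $1/8$ of its mean at all $2^n$ points. □

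**Theorem 4** *Fix $b>1$. Every unate DNF with $s\ge2$ terms has representations in $K_b$ and in $G_b$ with $ns^{O(1)}$ support vectors.*

**Proof:** For a monotone DNF, apply Lemma 3 to $g=T_1+\dots+T_s-1/2$, regarding the constant as a multiple of the empty conjunction. Since $|g|\ge1/2$, the resulting expansion has the correct sign everywhere. Equation (1) converts it to $G_b$.

The kernel $G_b$ is unchanged when a coordinate is complemented in both arguments. This gives the unate case for $G_b$, and (1) converts it back to $K_b$. □

For general formulas we have a much weaker bound, which Section 3 shows to be nearly optimal.

**Theorem 5** *For every $b>1$, every DNF with $s\ge2$ terms has representations in $K_b$ and in $G_b$ with $n^{O(\min(s,\;n^{1/3}\log s))}$ support vectors.*

**Proof:** Substituting $x_j=(b^{x_j}-1)/(b-1)$ turns a multilinear polynomial of degree $D$ into an expansion in $K_b$ whose support vectors have at most $D$ ones. Theorem 1 gives $D=O(n^{1/3}\log s)$. To get $D\le s$, use $1/2-\prod_{i}q_i(x)$, where $q_i(x)$ counts the false literals of term $i$. Equation (1) handles $G_b$. □

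### 2.1 Winnow with Kernel Hypotheses

**Theorem 6** *There is an on-line algorithm that learns monotone $s$-term DNF with $O(sn)$ mistakes and whose hypotheses are expansions in $K_2$ with $\mathrm{poly}(n,s)$ support vectors.*

**Proof:** Keep a weight $w_T$, initially $2^{-n}$, for each monotone conjunction. Let $h$ be the expansion that Lemma 3 gives for $g=\sum_Tw_TT$, and predict 1 when $h(x)-1\ge0$. After a mistake on $x$, double the weights of the conjunctions satisfied by $x$ if the label is positive, and halve them if it is negative. Then recompute $h$.

Littlestone's (1988) analysis tolerates the approximation. At a promotion we have $g(x)<5/4$, and the weight of some target term is doubled. Target terms are never demoted, so each is promoted at most $n+1$ times. There are therefore at most $s(n+1)$ promotions.

The total weight starts at 1 and rises by less than $5/4$ at each promotion. At a demotion we have $g(x)\ge3/4$, so the total falls by at least $3/8$. Hence there are $O(sn)$ demotions, and Lemma 3 always applies with $W=O(sn)$. □

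## 3. DNF with Many Support Vectors

Arrange $n=m^3$ variables in $m$ rows of length $m^2$. Our target asks whether some row is constant:
$$f=\bigvee_{i=1}^m\Big(\bigwedge_jx_{ij}\ \vee\ \bigwedge_j\overline x_{ij}\Big).$$
Without the negated terms, this is the DNF form of the function of Minsky and Papert (1969), which needs a sign-representing polynomial of degree $\Omega(m)$. By Theorem 4, high degree alone does not force many support vectors.

The idea of the proof is as follows. Near a point where one support vector dominates the others, an expansion behaves like a low degree polynomial in the directions leading away from that support vector. We find such a point at which many rows are constant. At that point $f$ still has high degree in these directions, which gives a contradiction.

Throughout this section $t\ge1$ is a number of support vectors, $L=\ln n$ and $\tau=\ln(4t)$. We work under the assumption
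$$\tau\le cm/L^3,\tag{2}$$
where $c>0$ is a sufficiently small absolute constant and $m$ is sufficiently large. No constant in this section depends on $b$. We use a consequence of Markov's inequality twice.

**Fact 7** *If $Y_1,\dots,Y_k$ are independent and $E[e^{Y_i}]\le1$ for each $i$, then $\Pr[\sum_iY_i>\tau]\le1/(4t)$.*

The first lemma is the main step, and it produces the dominating support vector. For a vector $\ell\in\mathbb R^n$ of *levels*, write $\ell(u)=\sum_{j\in u}\ell_j$. The proof shrinks a set by a constant factor in each of several random rounds, a strategy familiar from the sunflower bound of Alweiss, Lovett, Wu, and Zhang (2021).

**Lemma 8** *Let $U$ be a family of $t$ subsets of $[n]$, each of size at most $0.6n$, and let $\pi:U\to\mathbb R$ be arbitrary. Let $\lambda=1/(1200\lceil L\rceil)$. There are $\ell\in[0,3/4]^n$ and $u^*\in U$ such that:*

*(a) $u^*$ maximizes $\pi(u)+\ell(u)$ over $U$;*

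*(b) every row has at least $m^2/8$ coordinates of level at least $\lambda$;*

*(c) at least $m/7$ rows are* clean, *meaning that every coordinate of $u^*$ in the row has level 0.*

**Proof:** Call $\pi(u)+\ell(u)$ the *value* of $u$. Let
$$R=\lceil L\rceil,\quad \eta=\frac1{1200R^2},\quad \lambda_i=(2R-i)\eta,\quad q=6\lambda_0=\frac1{100R},\quad k=\Big\lceil\frac{10\tau}\eta\Big\rceil .$$
Note that $\lambda_R=\lambda$.

We modify $\ell$ in rounds $i=0,\dots,R-1$. Each row is either *active* or *retired*, and some coordinates of the active rows are *free*. After $i$ rounds, the free coordinates have level $\lambda_i$ and the other coordinates of active rows have level 0. Initially every row is active and every coordinate is free. The coordinates of a row cease to be free when it retires.

Let $u_i$ be a set of maximum value after $i$ rounds, and let $E_i$ be the set of its free coordinates at that time. Round $i$ has three steps.

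1. Retire the $k$ active rows that contain the most elements of $E_i$, or all active rows if fewer than $k$ remain. Also retire every active row that has fewer than $m^2/8$ free coordinates outside $E_i$. No level changes.
2. Retire each remaining active row independently with probability $q$. In the rows retired in this step, raise the level of each element of $E_i$ by $1/2$. In the rows that stay active, lower the level of each element of $E_i$ to 0 and declare it no longer free.
3. Lower the level of every free coordinate by $\eta$.

We show that the random choices can be fixed so that $|E_{i+1}|\le|E_i|/10$. Let $a=|E_i|/k$. For $u\in U$, step 2 changes the value of $u$ minus the value of $u_i$ by
$$X_u=\sum_\rho a_\rho Y_\rho .$$
Here $\rho$ ranges over the rows that are active after step 1, and $a_\rho\le a$ is the number of elements of $E_i\setminus u$ in row $\rho$. The $Y_\rho$ are independent, equal to $-1/2$ with probability $q$ and to $\lambda_i$ otherwise. We have
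$$E[e^{Y_\rho}]\le1-0.39q+2\lambda_0\le1.$$
If $a>0$, Jensen's inequality gives $E[e^{a_\rho Y_\rho/a}]\le1$, so $\Pr[X_u>a\tau]\le1/(4t)$ by Fact 7. If $a=0$ then $X_u=0$. Also, step 2 retires more than $2qm$ rows with probability at most $1/2$. We may therefore fix an outcome in which it retires at most $2qm$ rows and $X_u\le a\tau$ for all $u$.

After step 2, no value exceeds that of $u_i$ by more than $a\tau$, and $u_i$ has no free coordinate. Step 3 leaves the value of $u_i$ unchanged and lowers that of $u_{i+1}$ by $\eta|E_{i+1}|$. Since $u_{i+1}$ then has maximum value, $\eta|E_{i+1}|\le a\tau$. This gives $|E_{i+1}|\le|E_i|/10$.

Consequently $E_R$ is empty and $\sum_i|E_i|\le\frac{10}9\cdot0.6n=2n/3$. Take the final levels and $u^*=u_R$. Then (a) holds, and all levels lie in $[0,\lambda_0+1/2]\subseteq[0,3/4]$. By step 1, a row has at least $m^2/8$ free coordinates for as long as it is active. Their levels are at least $\lambda$ and are never lowered once it retires, which gives (b).

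Every row that is still active is clean, so it remains to count the retired rows. A row retired for lack of free coordinates has more than $7m^2/8$ coordinates in $\bigcup_iE_i$. There are at most $16m/21$ such rows. The other retired rows number at most
$$R(k+2qm)=O(\tau L^3)+m/50\le m/12$$
by (2). Since $1-16/21-1/12>1/7$, (c) follows. □

A large term of an expansion may be canceled by the other terms. We next show that this cannot happen throughout a small Hamming ball. Let
$$r=\lceil16\tau L\rceil,\qquad\Gamma=\max\Big(8\sqrt b,\ \frac1{n(b-1)}\Big),\qquad\Delta=n\Gamma .$$
Each of $2(\sqrt b+1)$, $1/(b-1)$ and $2n+1$ is at most $\Delta$.

For an expansion $h$ in $G_b$ and a point $a\in\{0,1\}^n$, Equation (1) gives
$$g_a(z):=b^{|z|/2}h(a\oplus z)=\alpha_0(\sqrt b)^{|z|}+\sum_{v\in V}\beta_v\,b^{|z\cap(v\oplus a)|},\qquad \beta_v=\alpha_vG_b(a,v).\tag{3}$$

**Lemma 9** *Let $h$ be an expansion in $G_b$ with $t$ support vectors, and let $v^*$ be one of them. Every point $a$ is within distance $r$ of a point $x$ with $|h(x)|\ge\Delta^{-5r}|\alpha_{v^*}|G_b(a,v^*)$.*

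**Proof:** Let $H$ be the maximum of $|h|$ within distance $r$ of $a$, and let $\kappa=1/(\sqrt b+1)$. For a multilinear polynomial $Q(u_1,\dots,u_n)$, let $\|Q\|$ be the sum of the absolute values of its coefficients, and let
$$D(Q)=\alpha_0Q(\kappa,\dots,\kappa)+\sum_v\beta_vQ(v\oplus a).$$
By (3), the coefficient of $\prod_{j\in J}z_j$ in the multilinear form of $g_a$ is $(b-1)^{|J|}D(\prod_{j\in J}u_j)$. This coefficient is an alternating sum of the values $g_a(z)$ over $z\subseteq J$. For $|J|\le r$ its absolute value is therefore at most $(2\sqrt b)^rH$. Hence
$$|D(Q)|\le\Delta^{2r}H\|Q\|\qquad\text{whenever }\deg Q\le r.\tag{4}$$

We first bound the bias. Since $2^r>t$, some assignment to the first $r$ coordinates is taken by none of the points $v\oplus a$. Its indicator polynomial has norm at most $2^r$, and has value at least $\kappa^r$ at $(\kappa,\dots,\kappa)$. Thus (4) gives $|\alpha_0|\le\Delta^{3r}H$.

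We next isolate $u^*=v^*\oplus a$, using the method of Valiant and Vazirani (1986) in its polynomial form (see Aspnes, Beigel, Furst, & Rudich, 1994). Choose $i$ uniformly from $\{1,\dots,\lceil\log_2n\rceil+1\}$, and put each coordinate in a set $J$ independently with probability $2^{-i}$. The affine function
$$1-\sum_{j\in J}(u_j\oplus u^*_j)$$
has norm at most $2n+1$ and equals 1 at $u^*$.

For Boolean $u\ne u^*$, some $i$ has $2^{-i}|u\oplus u^*|\in(1/4,1/2]$. For that $i$, the set $J$ meets $u\oplus u^*$ exactly once with probability at least $1/8$. So the affine function vanishes at $u$ with probability at least $1/(16L)$, and a product of $r$ independent copies is nonzero at $u$ with probability at most $e^{-\tau}<1/t$.

Some such product therefore vanishes at $v\oplus a$ for every support vector $v\ne v^*$. Let $Q$ be its multilinear form, so that $\deg Q\le r$ and $\|Q\|\le\Delta^r$. Then
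$$|\beta_{v^*}|\le|D(Q)|+|\alpha_0|\,\|Q\|\le(\Delta^{3r}+\Delta^{4r})H\le\Delta^{5r}H.\qquad\square$$

The last lemma is a robust form of the Minsky–Papert bound. Its ingredients are known. Interpolation at squares comes from Špalek (2008), and the product construction from Sherstov (2014). Sherstov and Wu (2019) prove related smoothness statements.

**Lemma 10** *Let $M\ge d\ge2$, and let $S$ be a disjoint union of $M$ blocks, each of size at least $4d^2$. Let $Z$ consist of the sets $z\subseteq S$ with at most $4d^2$ elements in each block. Suppose that $g:Z\to\mathbb R$ is nonnegative when $z$ misses some block and nonpositive otherwise. If a polynomial $P$ of degree less than $d$ satisfies $|g-P|\le\epsilon$ on $Z$, then $g(\emptyset)\le6d\,2^M\epsilon$.*

**Proof:** Lagrange interpolation at the $d$ nodes $1$ and $4j^2$, $1\le j<d$, gives coefficients $c_k$ such that $q(0)=\sum_kc_kq(k)$ for all univariate $q$ of degree less than $d$. Here $c_1>0$ and
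$$|c_{4j^2}|=\frac1{4j^2-1}\cdot\frac{2\,((d-1)!)^2}{(d-1-j)!\,(d-1+j)!}\le\frac2{4j^2-1}.$$
Let $\mu$ and $\nu$ be the positive and negative parts of $(c_k)$, viewed as measures on the nodes. Let $\delta$ be the unit mass at 0. The measures $\delta+\nu$ and $\mu$ have the same moments of order less than $d$. The mass $\gamma$ of $\nu$ satisfies
$$\gamma\le\sum_{j=1}^{d-1}\frac2{4j^2-1}=1-\frac1{2d-1}.$$

On $\{0,\dots,4d^2\}^M$ define
$$\Psi=(\delta+\nu)^{\otimes M}-\mu^{\otimes M}-(\nu-\gamma\delta)^{\otimes M}.$$
The first two products agree on every monomial of degree less than $d$. The third vanishes on such a monomial, because some variable is absent from it and $\nu-\gamma\delta$ has total mass zero. So $\Psi$ is orthogonal to all polynomials of degree less than $d$.

At a point with no zero coordinate, $\Psi=-\mu^{\otimes M}\le0$. At a point with exactly $j\ge1$ zero coordinates, $\Psi$ is $1-(-\gamma)^j$ times a product of values of $\nu$, and so is nonnegative. Moreover $\Psi(0)\ge1-\gamma\ge1/(2d)$ and $\sum|\Psi|\le3\cdot2^M$.

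Let $\bar g$ and $\bar P$ be the averages of $g$ and $P$ over the sets $z$ with a given number of elements in each block. By standard symmetrization, $\bar P$ is a polynomial of degree less than $d$ in these numbers. Since $\Psi\bar g\ge0$ everywhere,
$$\frac{g(\emptyset)}{2d}\le\sum\Psi\bar g=\sum\Psi(\bar g-\bar P)\le3\cdot2^M\epsilon.\qquad\square$$

We can now prove the lower bound.

**Theorem 11** *For every $b>1$, every expansion in $K_b$ or $G_b$ that represents $f$ has $2^{\Omega(n^{1/3}/\log^3n)}$ support vectors. The implied constant does not depend on $b$.*

**Proof:** An expansion in $K_b$ converts to one in $G_b$ with at most one more support vector, so we consider only $G_b$. Suppose that $h$ represents $f$ with $t$ support vectors, all with nonzero coefficients, and that (2) holds. Let $d=\lfloor m/L\rfloor$. By (2),
$$r\le17cm/L^2\le d.\tag{5}$$
We reach a contradiction in four stages.

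**Stage 1: Choosing the signs of the rows.** Let $\sigma\in\{0,1\}^n$ be constant on each row, with the row values independent and uniform. For each $v$, the distance $|v\oplus\sigma|$ is a sum of $m$ independent variables in $[0,m^2]$ and has mean $n/2$. By Hoeffding's inequality it exceeds $0.6n$ with probability at most $e^{-m/50}<1/t$. Fix $\sigma$ so that every member of $U=\{v\oplus\sigma:v\in V\}$ has size at most $0.6n$. This freedom to choose $\sigma$ is the only use we make of having terms of both signs.

For $u=v\oplus\sigma$ let $\pi(u)=\log_b(|\alpha_v|G_b(\sigma,v))$. Then for every $z$,
$$|\alpha_v|G_b(\sigma\oplus z,v)=b^{\pi(u)+|u\cap z|-|z|/2}.\tag{6}$$
Lemma 8 gives levels $\ell$ and a set $u^*=v^*\oplus\sigma$. Fix a set $A$ of $2d$ clean rows.

**Stage 2: Rounding the levels.** Let $p=\lambda e^{-9}$. We choose sets $z^0$ and $S$ at random, treating the coordinates independently.

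- A coordinate $j$ outside the rows of $A$ enters $z^0$ with probability $1-p$ if $j\in u^*$. It enters $z^0$ with probability $p$ if $j\notin u^*$ and $\ell_j\ge\lambda$.
- A coordinate $j$ in a row of $A$ enters $S$ with probability $p$ if $\ell_j\ge\lambda$.

No other coordinate enters either set. The rows of $A$ are clean, so $S$ is disjoint from $u^*$. Write $z^0_j$ and $S_j$ for the indicator variables of the two sets. By Lemma 8(a), every $u\in U$ satisfies
$$\begin{aligned}&\big(\pi(u)+|u\cap z^0|+9|u\cap S|\big)-\big(\pi(u^*)+|u^*\cap z^0|\big)\\&\qquad\le\sum_{j\in u\setminus u^*}(z^0_j+9S_j-\ell_j)+\sum_{j\in u^*\setminus u}(\ell_j-z^0_j).\end{aligned}\tag{7}$$

Each summand $Y$ on the right has $E[e^Y]\le1$. In the first sum, either $Y\le0$ always, or $E[e^Y]\le(1+pe^9)e^{-\lambda}\le1$. In the second sum, $Y=0$ in the rows of $A$, and elsewhere $E[e^Y]\le e^{3/4}(e^{-1}+p)\le1$. By Fact 7, with probability at least $3/4$ the right side of (7) is at most $\tau$ for all $u$.

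For large $m$ we have $pm^2/16\ge80d^2$. By Lemma 8(b) and the Chernoff bound, with probability $1-o(1)$ both of the following hold:

- every row outside $A$ has at least $80d^2$ coordinates in $z^0$ and at least $80d^2$ coordinates not in $z^0$;
- every row of $A$ has at least $80d^2$ coordinates in $S$.

Fix an outcome with all these properties. Shrink $S$ to exactly $80d^2<m^2$ coordinates in each row of $A$, which can only decrease the left side of (7). Let $a^0=\sigma\oplus z^0$ and $\Lambda=|\alpha_{v^*}|G_b(a^0,v^*)>0$. By (6) and (7),
$$|\alpha_v|G_b(a^0,v)\,b^{9|S\cap(v\oplus\sigma)|}\le b^\tau\Lambda\qquad\text{for all }v\in V.\tag{8}$$

**Stage 3: Avoiding cancellation.** By Lemma 9 there is a point $a$ within distance $r$ of $a^0$ such that $|h(a)|\ge\Delta^{-5r}\Lambda$. Delete from $A$ the rows in which $a$ differs from $a^0$, and delete their coordinates from $S$. By (5), the number $M$ of rows left in $A$ satisfies $d\le M\le2d$.

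On these rows $a$ agrees with $\sigma$. Every other row of $a$ is nonconstant. Indeed, a deleted row is a constant row with between 1 and $r$ bits flipped, and a row that was never in $A$ had more than $r$ bits of each value in $a^0$. Since $S$ contains no entire row, for all $z\subseteq S$ we have
$$f(a\oplus z)=1\iff z\text{ misses some row of }A.\tag{9}$$
In particular $f(a)=1$, and so $h(a)\ge\Delta^{-5r}\Lambda>0$.

Take $g=g_a$ and $\beta_v$ as in (3). Moving from $a^0$ to $a$ changes each kernel value by a factor of at most $b^{r/2}$. Using (8), $t\le\Delta^\tau$ and $b\le\Delta^2$, we get
$$\sum_v|\beta_v|\,b^{9|S\cap(v\oplus a)|}\le t\,b^{\tau+r/2}\Lambda\le\Delta^{2r}\Lambda\le B,\qquad\text{where }B=\Delta^{7r}h(a).\tag{10}$$

**Stage 4: Passing to a low degree polynomial.** We first bound the bias. By (9), $g(S)<0$, while $g(z)\ge0$ when $z$ is $S$ with one row removed. At one of these two points $\alpha_0g(z)\le0$. There the bias term in (3) is no larger in absolute value than the sum of the other terms, so (10) gives
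$$|\alpha_0|(\sqrt b)^{80d^2(M-1)}\le B.$$
Define $Z$ as in Lemma 10, with the parts of $S$ in the rows of $A$ as blocks. For $z\in Z$ we have $9|z|\le36d^2M\le80d^2(M-1)$. Hence
$$|\alpha_0|(\sqrt b)^{9|z|}\le B\qquad\text{for all }z\in Z.\tag{11}$$

For $y\in\{\sqrt b,b\}$ and integers $0\le k\le n$, the binomial theorem gives
$$0\le y^k-\sum_{i<d}\binom ki(y-1)^i\le\Gamma^{-d}\big(1+\Gamma(y-1)\big)^k\le e\,\Gamma^{-d}y^{9k}.\tag{12}$$
The last inequality has two cases. If $\Gamma=8\sqrt b$, then $\Gamma(y-1)\le8y(y-1)\le y^9-1$. Otherwise $\Gamma(y-1)\le1/n$.

Replace each power in (3) by its truncation from (12). The exponents are linear in $z$, so the result is a polynomial $P$ of degree less than $d$. By (10) and (11), $|g-P|\le2e\Gamma^{-d}B$ on $Z$. By (9), Lemma 10 applies and yields
$$h(a)=g(\emptyset)\le12e\,d\,4^d\,\Gamma^{-d}\Delta^{7r}h(a).$$
Divide by $h(a)$. Since $\Gamma\ge8$ and $m$ is large, we have $4^d\le\Gamma^{2d/3}$ and $12ed\le\Delta\le\Gamma^L$. It follows that $\Gamma^{d/3}\le\Gamma^{8rL}$, and by (5),
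$$\lfloor m/L\rfloor=d\le24rL\le408\,cm/L.$$
This is false for small $c$. Thus (2) fails, and $t>\frac14e^{cm/L^3}$. □

**Remark 12** The function $f$ is the disjunction of "some row is all ones" and "some row is all zeros". For fixed $b$ each of these needs only polynomially many support vectors, by Theorem 4. A single disjunction can therefore raise the number from polynomial to $2^{n^{\Omega(1)}}$.

The theorem also determines the dependence on the number of terms. Adding unused variables cannot help, since fixing them does not increase the number of support vectors. Let $k=\min(s,n^{1/3})$ be sufficiently large. By Theorems 5 and 11, the worst $s$-term DNF needs between $2^{\Omega(k/\log^3k)}$ and $2^{O(k\log n\log s)}$ support vectors.

**Remark 13** It matters that the support vectors are possible examples. Suppose that the Gaussian kernel $b^{-\|x-v\|^2/2}$ may also be centered at points $v\in\{0,\frac12,1\}^n$. For Boolean $x$ it is then a constant times $(\sqrt b)^{-j}$, where $j$ counts the disagreements between $x$ and the Boolean coordinates of $v$. The proof of Lemma 3, with $\sqrt b$ in place of $b$, now applies to conjunctions with negations. So for fixed $b$, every DNF has a representation with $n\cdot\mathrm{poly}(s)$ such centers.

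### 3.1 A Negative Result for Every Example Sequence

**Theorem 14** *Run kernel Perceptron on any sequence of examples labeled by $f$, using the kernel for all conjunctions, the kernel for all monotone conjunctions, or any Gaussian kernel. For any learning rate and any fixed or updated threshold, it makes $2^{\Omega(n^{1/3}/\log^3n)}$ mistakes before its hypothesis can equal $f$. The same bound holds for the number of distinct examples needed by any algorithm that represents $f$ by an expansion over its examples, even if it chooses the examples itself.*

**Proof:** After $t$ mistakes the Perceptron hypothesis is an expansion with at most $t$ support vectors, with the threshold absorbed in the bias. The output of the second kind of algorithm on $t$ distinct examples is also such an expansion. Apply Theorem 11. □

The second statement covers Support Vector Machines and kernel ridge regression.

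## 4. Conclusion

The Boolean kernels fail on monotone DNF and on general DNF for different reasons. For monotone DNF, small kernel hypotheses exist and suffice for a polynomial mistake bound, so the difficulty lies in finding them. For general DNF they need not exist, even though the target has only $2n^{1/3}$ terms and each term is a single feature of the kernel for all conjunctions.

Our lower bound concerns exact representation, which the mistake bound model requires. It has no exponential analogue for approximation with unrestricted Boolean support vectors. Under any distribution, a polynomial size DNF agrees with the sign of a polynomial of polylogarithmic degree with probability $0.99$ (Aspnes et al., 1994). Quasi-polynomially many support vectors therefore achieve that accuracy.

Two questions remain open. The kernels for conjunctions of size at most $k$ are not products over coordinates, and our proof does not cover them. Also, the expansions of Theorem 4 need not have the signs and integer coefficients that Perceptron produces. We do not know whether a helpful teacher can lead kernel Perceptron to every polynomial size monotone DNF with polynomially many updates.
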